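\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{Long Linear Pliable Index Codes\\ Can Be Decentralized Almost for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst-case cost of removing the central transmitter in Pliable Index CODing, PICOD$(t)$, where a user is content with any $t$ new messages. The side information sets are arbitrary, except that every message is held by some user, and a user may encode only its own side information. With fixed demands, a linear index code can be decentralized at twice its length, and the factor two cannot be improved. We show that pliability turns this factor into an additive term:
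(i) a centralized linear code of length $\ell$ can always be replaced by a decentralized vector linear code of length $\ell+O\big(t\log(2\ell/t)+\log^2(2\ell/t)\big)$, whatever the numbers of users and messages, and
(ii) for every multiple $\ell$ of $3t$ there is a problem with optimal centralized length $\ell$, attained by a scalar linear code, in which every decentralized code, linear or not, has length $\ell+\Omega\big(t+\log(\ell/t)\big)$.
Thus the worst-case ratio of the two optimal linear lengths tends to one as $\ell/t$ grows, while their difference is unbounded. The two bounds on the difference are a factor $O(\log(2\ell/t))$ apart.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In Index Coding (IC)~\cite{BK}, a transmitter broadcasts to users that already hold some of the messages and demand specified others. In \emph{PICOD}$(t)$~\cite{BF}, the code designer may choose which $t$ new messages each user gets. In the \emph{decentralized PICOD}$(t)$ of Liu and Tuninetti~\cite{LTdec}, the transmitter is absent, and all coded symbols come from the users.

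Liu and Tuninetti solved two highly symmetric families of decentralized problems. They found that losing the transmitter costs nothing there, unless every user has to decode everything it lacks, and they raised the possibility that pliability is the reason. This leads to the question of the present paper: \emph{over all side information patterns, how much can decentralization cost pliable users, and is it less than what it costs users with fixed demands?}

A small example shows what is at stake. Take $\ell$ pairs of users, where each user holds one message of its own and demands that of its partner. A central transmitter sends $\ell$ sums, whereas the users need $2\ell$ transmissions. If the same users are pliable, with $t=1$, two uncoded messages satisfy all of them. This does not settle the question, because pliability also shortens the centralized code. Moreover, one can force a pliable user to decode a prescribed message by adding other users to the system. The difference from IC is that the added users can also transmit.

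\subsection{Past Work}
The closest result is due to Porter and Wootters~\cite[Theorem~4]{PW}. For decentralized, or \emph{embedded}, IC they showed that a centralized linear code can be simulated at twice its length. Their argument applies to PICOD$(t)$ once the desired messages are fixed, and to our knowledge it gives the best previous comparison for general side information. Haviv~\cite{Hav} showed that the cost can be quadratic if each user must decode from a single sender. Sasi, Aggarwal and Rajan~\cite{SAR} used message splitting to shorten embedded codes for consecutive side information.

For decentralized PICOD, the optimal length was found in~\cite{LTdec} for consecutive and complement-consecutive complete--$S$ problems, and stated there for circular-arc problems with $t=1$. Later work treats security constraints and particular side information patterns~\cite{LTsec,KHK,PBKS}. For centralized PICOD$(t)$ with $n$ users, Song and Fragouli~\cite{SF} achieve length $O(t\log n+\log^2 n)$, and converse bounds based on decoding chains appear in~\cite{LTtight,OVK}.

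\subsection{Contributions}
We show that, if every message is held by some user, any centralized linear PICOD$(t)$ code of length $\ell$ has a decentralized replacement whose extra length depends only on $t$ and $\ell/t$. For $t=1$ the extra length is $O(\log^2 (2\ell))$, compared with $\ell$ in~\cite{PW}. We also construct problems in which an extra length of order $t+\log(\ell/t)$ is necessary for all decentralized codes in the model of~\cite{LTdec}. In the cases solved in~\cite{LTdec}, a gap occurs only when the centralized length is $t$, and it is then at most $t$.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. The achievability theorem is proved in Section~\ref{sec:ach} and the converse theorem in Section~\ref{sec:conv}. Section~\ref{sec:end} lists what remains open.

\subsection{Notation}
We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The messages indexed by $A$ are $W_A$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. All implied constants are absolute. Symbols introduced in Sections~\ref{sec:ach} and~\ref{sec:conv} are local to those sections.

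\section{System Model}
\label{sec:model}
A PICOD$(t)$ problem and its codes are specified as follows.
(i) There are $m$ independent messages $w_1,\dots,w_m$, uniform on a common alphabet of size $2^\kappa\ge2$.
(ii) User $u_i$, $i\in[n]$, knows $W_{A_i}$, where $|A_i|\le m-t$. \emph{We assume throughout that $\bigcup_i A_i=[m]$}, since otherwise the central transmitter would have messages that the users could never send.
(iii) In a \emph{centralized} code of length $\ell$, the codeword $X$ is a function of all messages with at most $2^{\kappa\ell}$ values.
(iv) In a \emph{decentralized} code, $X=(X_1,\dots,X_n)$, where $X_i$ is a function of $W_{A_i}$ alone with at most $2^{\kappa\ell_i}$ values. The length is $\ell=\sum_i\ell_i$.
(v) The code fixes for each user a desired set $D_i\subseteq[m]\setminus A_i$ of size $t$, and $u_i$ estimates $W_{D_i}$ from $(X,W_{A_i})$.
(vi) A length is \emph{achievable} if codes of at most that length exist with arbitrarily small error probability. The infima of the achievable lengths are $\ell^{\cen}$ and $\ell^{\dec}$.

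In a \emph{linear} code over a finite field $\F$, each message is a vector $(w_{d,1},\dots,w_{d,N})\in\F^N$, the codeword consists of $\ell N$ linear combinations of message symbols, and decoding is error-free. The code is \emph{scalar} if $N=1$. For a fixed field, $\lambda^{\cen}$ and $\lambda^{\dec}$ are the infima of the lengths of linear codes over all $N$.

\section{Main Results}
\label{sec:main}

\begin{thm}[achievability]
\label{thm:ach}
Suppose that a PICOD$(t)$ problem in which every message is held by some user has a centralized linear code over $\F$ of length $\ell$. Put $x=\ell/t$. Then $x\ge1$, and there is a decentralized linear code over $\F$ of length at most
\begin{equation}
\ell+3t+512\,(3t+\log x)(1+\ln x).
\label{eq:ach}
\end{equation}
If the centralized code is scalar, there is also a scalar decentralized code of length at most
\begin{equation}
\ell+t+256\,(4t+\lceil\log m\rceil)(1+\ln x).
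\label{eq:scalar}
\end{equation}
\end{thm}

\begin{thm}[converse]
\label{thm:conv}
For all integers $t,G\ge1$ there is a PICOD$(t)$ problem, in which every message is held by some user, such that
\begin{equation}
\ell^{\cen}=3tG,\qquad \ell^{\dec}\ge 3tG+\frac{t+\ln G}{466}.
\label{eq:conv}
\end{equation}
The centralized optimum is attained by a scalar linear code over every field.
\end{thm}

Since $\lambda^{\dec}\ge\ell^{\dec}$, the two theorems give the following.

\begin{cor}[worst case]
\label{cor}
Fix a field, let $\ell$ be a positive multiple of $3t$, and put $x=\ell/t$. The supremum of $\lambda^{\dec}-\lambda^{\cen}$ over the PICOD$(t)$ problems of Section~\ref{sec:model} with $\lambda^{\cen}=\ell$ is
\[
\Omega(t+\log x)\quad\text{and}\quad O\big((t+\log x)\log x\big).
\]
Along any sequence of such pairs $(\ell,t)$, the worst-case ratio $\lambda^{\dec}/\lambda^{\cen}$ tends to one if and only if $\ell/t\to\infty$.
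\end{cor}

We make four remarks before the proofs.
\begin{enumerate}
\item The corollary separates PICOD from IC, where the worst-case linear ratio is two at every integer length. It makes the link between pliability and cheap decentralization suggested in~\cite{LTdec} precise for linear codes. The link is only asymptotic, as Theorem~\ref{thm:conv} gives an unbounded gap already for $t=1$.

\item The decentralized code is not a simulation of the centralized one, because some users decode different messages. The example of the introduction shows that this is necessary.

\item Message splitting is used only to remove the dependence on $m$ from~\eqref{eq:scalar}. The extra length in~\eqref{eq:ach} has the form of the bound of~\cite{SF}, with $\ell/t$ in place of the number of users.

\item The constants are not optimized. The bound~\eqref{eq:ach} is below $2\ell$ only when $\ell/t$ is large, of order $10^5$ for $t=1$. The proof does not give an efficient algorithm.
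\end{enumerate}

\section{Proof for Theorem~\ref{thm:ach}}
\label{sec:ach}
The idea is as follows. A user's decoding equation contains just one symbol that the user does not know. Suppose that each user in a group knows the symbols wanted by the others. Then one sum of these symbols, as in the clique codes of~\cite{BK}, lets every member of the group transmit its own equation. In IC, such groups need not exist. In PICOD, either a few uncoded messages shorten the rest of the code, or every small set of messages is almost entirely known to many users. We show that large groups exist in the second case.

\subsection{Decoding Vectors}
Identify a linear combination of message symbols with its coefficient vector in $\F^{[m]\times[N]}$, and let $e_{d,a}$ be the unit vectors. A vector is \emph{local} if it is supported on $A_i\times[N]$ for some $i$, so that some user can transmit it. Every $e_{d,a}$ is local.

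Let $V$ be the span of the vectors sent by a centralized linear code, so $\dim V\le\ell N$. A \emph{triple} is $\theta=(i,d,a)$ with $d\in D_i$ and $a\in[N]$; we call $d$ its \emph{message}. Since $u_i$ decodes $w_{d,a}$, there is $v_\theta\in V$ such that
\begin{equation}
v_\theta-e_{d,a}\ \text{ is supported on } A_i\times[N].
\label{eq:v}
\end{equation}
The $tN$ vectors of one user are independent, so $\ell\ge t$.

\begin{lem}[Porter and Wootters~\cite{PW}]
\label{lem:pw}
There is a decentralized linear code with the same $N$ and the same desired sets that sends at most $2\ell N$ symbols.
\end{lem}
\begin{proof}
Among the $v_\theta$, choose a basis of their span. For each basis vector, send the local vectors $v_\theta-e_{d,a}$ and $e_{d,a}$.
\end{proof}

\subsection{Achievable Scheme}
Let the given code have $N_0$ symbols per message. Put $b=\lceil x\rceil$ and use $b$ copies of the code in parallel. From now on $N=bN_0$, and $V$ and $v_\theta$ refer to the repeated code.

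\emph{Step 1 (uncoded messages).}
For $U\subseteq[m]$, let $\Theta(U)$ be the set of triples $(i,d,a)$ with $d\notin U$ and $|U\setminus A_i|<t$. Let $V(U)$ be the span of their vectors. Note that $\Theta(U)$ shrinks as $U$ grows. Choose $U_0$ to minimize $N|U|+\dim V(U)$, and send $W_{U_0}$ uncoded. Call the triples in $\Theta(U_0)$ \emph{live}, and put $V_0=V(U_0)$. Comparing $U_0$ with $\emptyset$ and with $U_0\cup U$ gives
\begin{align}
N|U_0|+\dim V_0&\le\ell N,\label{eq:budget}\\
\dim V(U_0\cup U)&\ge\dim V_0-N|U|\quad\text{for all }U.\label{eq:robust}
\end{align}
Users with $|U_0\setminus A_i|\ge t$ are now satisfied. Every other user will decode $D_i$, of which it lacks only the symbols named by its live triples.

Steps 2--4 build a list of local vectors and a set of \emph{deferred} positions $(d,a)$. At any time, $K$ denotes the span of the listed vectors and of the unit vectors at deferred positions, and
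\[
\rho=\dim(V_0+K)-\dim K.
\]
Initially $K=0$ and $\rho=\dim V_0\le\ell N$.

\emph{Step 2 (deferring symbols).}
Suppose that a live triple $\theta=(i,d,a)$ has $v_\theta\notin K$, and that message $d$ has fewer than $N_0$ deferred positions. Then list $v_\theta-e_{d,a}$, and defer $(d,a)$ if it is not yet deferred. This puts $v_\theta$ in $K$ and lowers $\rho$ by at least one. Repeat while possible, which is at most $\ell N$ times.

Let $B$ be the set of messages that end up with $N_0$ deferred positions. Then $|B|\le\ell N/N_0\le2tx^2$, and from now on
\begin{equation}
v_\theta\in K\ \text{ for every live $\theta$ whose message is not in $B$.}
\label{eq:B}
\end{equation}
If $B=\emptyset$, then $\rho=0$ and Steps 3 and 4 are void. Otherwise put
\begin{equation}
k=4t+\lceil\log|B|\rceil\le 6t+2\log x,
\label{eq:k}
\end{equation}
where we used $2+\log t\le2t$.

\emph{Step 3 (group sums).}
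While $\rho>tN$, apply the following lemma, which is proved in Section~\ref{sub:key}.

\begin{lem}
\label{lem:key}
If~\eqref{eq:B} holds and $\rho>0$, then for some integer $g\ge1$ one can lower $\rho$ by at least $g$ by listing at most $g+256\,kNg/\rho$ local vectors.
\end{lem}

\emph{Step 4 (remainder).}
While $\rho>0$, take a live $\theta=(i,d,a)$ with $v_\theta\notin K$, and list both $v_\theta-e_{d,a}$ and $e_{d,a}$. This happens at most $tN$ times.

\emph{Step 5 (transmission).}
Let $w'$ be the vector of all message symbols, with the deferred ones replaced by zero. The users send the value at $w'$ of each listed vector. Since now $V_0\subseteq K$, everyone can compute the value at $w'$ of each live $v_\theta$. By~\eqref{eq:v}, each live triple $(i,d,a)$ that is not at a deferred position gives $w_{d,a}$ to $u_i$.

The deferred symbols of each message, padded with zeros, form a short message of $N_0$ symbols. Apply Lemma~\ref{lem:pw} to the original code and these short messages. This delivers all deferred symbols of $W_{D_i}$ to $u_i$, using at most $2\ell N_0\le2tN$ symbols. All users are now satisfied.

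\subsection{Code-Length}
Let Step 3 have rounds $1,\dots,J$. Write $\rho_j$ for the value of $\rho$ before round $j$, and $g_j$ for the value of $g$ in that round. For $j<J$ we have $g_j/\rho_j\le1-\rho_{j+1}/\rho_j\le\ln(\rho_j/\rho_{j+1})$. Also $g_J\le\rho_J$ and $tN<\rho_J\le\rho_1\le\ell N$. Hence $\sum_j g_j/\rho_j\le1+\ln x$.

The total decrease of $\rho$ is $\dim V_0$, so the list has at most
\[
\dim V_0+256\,kN(1+\ln x)+tN
\]
vectors. Add the $N|U_0|$ symbols of Step 1 and the $2tN$ symbols spent on deferred positions. Then~\eqref{eq:budget} and~\eqref{eq:k} give~\eqref{eq:ach}.

For~\eqref{eq:scalar}, take $N=1$, skip Step 2, and use $B=[m]$ and $k=4t+\lceil\log m\rceil$. Then~\eqref{eq:B} is vacuous and nothing is deferred.

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sub:key}
Put $r=\rho/N$ and $\gamma=r/(128k)$. It suffices to find $g\ge1$ live vectors that are independent modulo $K$, and to put them in $K$ by listing at most $g+2g/\gamma$ local vectors.

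For $P\subseteq B$, let $T(P)$ be the span of $K$ and of the vectors of all live triples $(i,d,a)$ with
\begin{equation}
d\in P,\qquad P\setminus\{d\}\subseteq A_i.
\label{eq:T}
\end{equation}

\subsubsection{Case $\dim(T(P)/K)\ge\gamma N$ for some $P$}
Put $g=\dim(T(P)/K)$ and $\sigma_a=\sum_{h\in P}e_{h,a}$ for $a\in[N]$. Some live triple satisfies~\eqref{eq:T}, so each $\sigma_a$ is a local vector plus a unit vector. List these $2N\le2g/\gamma$ vectors. For every triple $\theta=(i,d,a)$ satisfying~\eqref{eq:T}, the vector $v_\theta-\sigma_a$ is local by~\eqref{eq:v}. List it for $g$ such triples whose vectors are independent modulo $K$. This settles the case.

\subsubsection{Case $\dim(T(P)/K)<\gamma N$ for all $P$}
Call $h\in B$ \emph{fresh for} $P$ if some live triple $\theta=(i,h,a)$ has $P\subseteq A_i$ and $v_\theta\notin T(P)$. This implies $h\notin P$. Define
\[
P^*=\{h\in P: h\text{ is fresh for }P\setminus\{h\}\}.
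\]
We claim that $|P^*|\ge\gamma$ for some $P$.

Assume the claim for the moment, and put $g=|P^*|$. For each $h\in P^*$ choose a witness $(i_h,h,a_h)$ of freshness, with vector $v_h$. If $h'\in P^*\setminus\{h\}$, then $v_{h'}\in T(P\setminus\{h\})$ by~\eqref{eq:T}, whereas $v_h\notin T(P\setminus\{h\})$. So the $v_h$ are independent modulo $K$. Let $\sigma=\sum_{h\in P^*}e_{h,a_h}$. As in the first case, $\sigma$ is a sum of two local vectors, and each $v_h-\sigma$ is local. Listing these $g+2\le g+2g/\gamma$ vectors proves the lemma.

We prove the claim by choosing $P$ at random. The combination of a fixed point with a sampling loss of $\log|B|$ is in the spirit of the small-support equilibria of~\cite{LMM}.

\emph{Many triples for each small set.}
For each $R\subseteq B$ with $|R|\le r/2$, we construct a set $\mathcal S(R)$ of $\lceil rN/4\rceil$ live triples $(i,d,a)$ such that
\begin{itemize}
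\item their vectors are independent modulo $K$,
\item each has $d\in B$ and $|R\setminus A_i|<t$, and
\item no message $d$ occurs more than $N$ times.
\end{itemize}
Suppose that $j<rN/4$ triples have been chosen. Let $F$ be the set of messages that already occur $N$ times, so $|F|<r/4$. By~\eqref{eq:robust}, the space $V(U_0\cup R\cup F)$ has codimension less than $3rN/4$ in $V_0$. Its dimension modulo $K$ therefore exceeds $rN/4>j$. So some triple in $\Theta(U_0\cup R\cup F)$ has a vector outside the span of $K$ and the chosen vectors. Its message is outside $F$, and lies in $B$ by~\eqref{eq:B}, so we can add it. For $|R|>r/2$, put $\mathcal S(R)=\mathcal S(\emptyset)$.

\emph{A fixed point.}
Given $y\in[0,1]^B$, let $R$ contain each $h\in B$ independently with probability $y_h$. Then draw $\theta=(i,d,a)$ uniformly from $\mathcal S(R)$. For every $h$ we have $\Pr[d=h]\le4/r$. So the map $y\mapsto\big(\frac r8\Pr[d=h]\big)_{h\in B}$ sends $[0,1]^B$ continuously into itself. By Brouwer's theorem we may fix $y$ with
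\begin{equation}
y_h=\tfrac r8\Pr[d=h]\quad\text{for all }h\in B.
\label{eq:fix}
\end{equation}
In particular $\mathbb E|R|=r/8$.

\emph{Thinning.}
Let $\chi$ be a uniformly random colouring of $B$ with $k$ colours, independent of $(R,\theta)$. Let $P_j$ be the part of $R$ with colour $j$, and put $P=P_1$. The message $d$ is fresh for $P$ unless one of three events occurs.
\begin{itemize}
\item $|R|>r/2$. This has probability at most $1/4$.
\item $|R|\le r/2$ and $P\not\subseteq A_i$. Here one of at most $t-1$ elements gets colour $1$, so the probability is at most $(t-1)/k$.
\item $v_\theta\in T(P)$. Given $(R,\chi)$, fewer than $\gamma N$ vectors of $\mathcal S(R)$ lie in $T(P)$, so the probability is at most $4\gamma/r\le1/k$.
\end{itemize}
Since $k\ge4t$, we get $\alpha:=\Pr[d\text{ is fresh for }P]\ge1/2$.

\emph{Decoupling.}
Given $\chi$, the sets $P_1,\dots,P_k$ are independent. Hence, in bits,
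\[
\sum_{j=1}^k I(P_j;d\mid\chi)\le I(P_1,\dots,P_k;d\mid\chi)\le\log|B|\le k.
\]
The $k$ terms are equal, and $\chi$ is independent of $d$, so $I(P;d)\le I(P;d\mid\chi)\le1$. Let $\beta$ be the probability that $d$ is fresh for $P$ when $d$ and $P$ are drawn \emph{independently} from their marginals. Data processing for relative entropy gives
\[
1\ge I(P;d)\ge\alpha\log(1/\beta)-1,
\]
and so $\beta\ge1/16$.

Finally, $P$ contains each $h$ independently with probability $y_h/k$. If $h$ is fresh for $P$, then $P=P\setminus\{h\}$. With~\eqref{eq:fix} this yields
\begin{align*}
\mathbb E|P^*|&=\sum_{h\in B}\frac{y_h}{k}\Pr[h\text{ is fresh for }P\setminus\{h\}]\\
&\ge\sum_{h\in B}\frac{y_h}{k}\Pr[h\text{ is fresh for }P]=\frac{r\beta}{8k}\ge\gamma.
\end{align*}
This proves the claim, the lemma, and Theorem~\ref{thm:ach}.

\section{Proof for Theorem~\ref{thm:conv}}
\label{sec:conv}
We build a problem from $G$ gadgets and add enough users to fix the decoding choices. In each gadget, a nearly optimal code needs one equation from users who lack a symbol of that equation. A sum as in Section~\ref{sec:ach} can supply the symbol, but the users of gadget $g$ can exploit only sums of $O(tg)$ messages. The cost is therefore a harmonic sum.

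\subsection{The Problem}
Put $L=4tG$ and $M=4L^2$. A \emph{block} is a group of $t$ messages. Gadget $g\in[G]$ has two \emph{heavy} blocks $y_g,y'_g$. It also has five classes, named $z,p,p',q,q'$, of $M$ \emph{light} blocks each. All blocks are disjoint, and a message is called heavy or light according to its block.

A \emph{request} $(C,\tau)$ consists of a set of messages $C$, its \emph{core}, and a \emph{target} block $\tau$. Gadget $g$ has the following requests, in which all blocks belong to that gadget.
\begin{itemize}
\item Type $\mathsf P$: $\tau$ is any block in the classes $z,p,p'$. The core consists of all other blocks in these classes, together with $y_g,y'_g$.
\item Type $\mathsf Q$: the same, with the classes $z,q,q'$.
\item Type $y_g$: $\tau=y_g$, and the core consists of the classes $p,q$.
\item Type $y'_g$: $\tau=y'_g$, and the core consists of the classes $p',q'$.
\end{itemize}
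For each request $(C,\tau)$ and each \emph{admissible} set $E$, there is a user with side information $C\cup E$. Here $E$ is admissible if it has at most $L$ messages, is disjoint from $\tau$, and, for the types $y_g$ and $y'_g$, contains at most $10tg$ heavy messages. Each user is assigned one such description $(C,\tau,E)$, and with it a type. Every message lies in some core.

\subsection{Centralized Achievability}
View blocks as vectors in $\F^t$. In gadget $g$, let $\bar z$ be the sum of the blocks of class $z$, and define $\bar p,\bar p',\bar q,\bar q'$ likewise. Send
\[
\bar z+\bar p+\bar p',\qquad y_g+\bar p+\bar q,\qquad y'_g+\bar p'+\bar q'.
\]
These serve the types $\mathsf P$, $y_g$ and $y'_g$. The last two minus the first give $y_g+y'_g+\bar q+\bar q'-\bar z$, which serves type $\mathsf Q$. Every user decodes its target, and the length is $3tG$.

\subsection{Centralized Converse}
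\label{sub:cc}
This subsection applies to both centralized and decentralized codes. Let $\ell$ be achievable and put $\Delta=\ell-3tG$. We may assume $\ell\le L$, since otherwise $\Delta>tG$ and both bounds in~\eqref{eq:conv} hold.

Take codes with error probability tending to zero. Pass to a subsequence on which the desired sets are constant, and on which the individual lengths and all joint entropies divided by $\kappa$ converge. All information measures below are these limits. Thus each message has entropy one, $H(X)\le\ell$, and $H(W_{D_i}\mid X,W_{A_i})=0$ by Fano's inequality. We identify sets of messages with the corresponding random variables, and write unions by juxtaposition. For disjoint sets of messages $S,S',S''$, independence gives
\begin{equation}
I(X;S\mid S'')\le I(X;S\mid S'S'').
\label{eq:ind}
\end{equation}

\subsubsection{Fixing the decoding choices}
We use the decoding-chain idea of~\cite{LTtight,OVK}. For a request $(C,\tau)$, let $\cl(C)$ be the set of messages $w$ with $H(w\mid X,C)=0$. Then $|\cl(C)\setminus C|\le H(X)\le L$. Put $E=\cl(C)\setminus(C\cup\tau)$. If $E$ is admissible, the user $C\cup E$ exists. Its $t$ desired messages lie in $\cl(C)\setminus(C\cup E)\subseteq\tau$, and so $\tau\subseteq\cl(C)$.

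The set $E$ can fail to be admissible only for a type $y_g$ or $y'_g$, by containing more than $10tg$ heavy messages. Let $g_0$ be the largest $g$ for which this happens, or $0$ if there is none. Put $J^*=[g_0+1:G]$. In the gadgets of $J^*$, every target is determined by $X$ and its core.

\subsubsection{Rank inequalities}
\emph{Select} one light block from each class of each gadget, and call these blocks $z_g,p_g,p'_g,q_g,q'_g$. The selection is arbitrary for now. For a set $T$ of messages, let $\overline T$ be its complement in the set of all messages, and put
\[
f(T)=H(X\mid\overline T).
\]
As in the entropy bounds of~\cite{BKL}, $f$ is monotone and submodular, the latter by~\eqref{eq:ind}. Also $f(\emptyset)=0$ and $f\le\ell$. If $(C,\tau)$ is a request of a gadget in $J^*$, and $T$ is disjoint from $C\cup\tau$, then
\begin{equation}
f(T\tau)-f(T)=I(X;\tau\mid\overline{T\tau})=t.
\label{eq:rule}
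\end{equation}

For nonempty $J\subseteq J^*$, let $Z$ be the union of the $z_g$ with $g\in J$, and define $P,P',Q,Q',Y,Y'$ likewise. Put
\begin{gather*}
\Lambda=ZPP'QQ',\qquad \Gamma=\Lambda YY',\\
\nu=t|J|,\qquad \delta_J=f(\Gamma)-3\nu.
\end{gather*}

\begin{lem}
\label{lem:rank}
For nonempty $J\subseteq J^*$,
\begin{enumerate}
\item[(a)] $f(ZPQ)\ge2\nu$ and $f(ZP'Q')\ge2\nu$;
\item[(b)] $0\le f(\Gamma)-f(\Lambda)\le2\delta_J$;
\item[(c)] $f(PP')\ge2\nu-\delta_J$ and $f(QQ')\ge2\nu-\delta_J$;
\item[(d)] $\delta_J\le\delta_{J^*}$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply~\eqref{eq:rule} to add the $q_g$ one at a time by type $\mathsf Q$ requests, and then the $z_g$ by type $\mathsf P$ requests. This gives $f(ZQ)=2\nu$. Similarly $f(ZQ')=2\nu$, and (a) follows. The same rule gives
\begin{gather*}
f(ZQQ')=f(QQ')+\nu,\\
f(ZPQY)\le f(\Gamma)-\nu,\qquad f(ZP'Q'Y')\le f(\Gamma)-\nu,
\end{gather*}
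where we add $Z$, $Y'$ and $Y$, respectively. By submodularity,
\begin{align*}
f(\Gamma)&\le f(ZQQ')+[f(ZPQY)-f(ZQ)]\\
&\qquad+[f(ZP'Q'Y')-f(ZQ')]\\
&\le f(ZQQ')+2\delta_J.
\end{align*}
Since $ZQQ'\subseteq\Lambda\subseteq\Gamma$, this proves (b). It also gives $f(QQ')\ge f(\Gamma)-2\delta_J-\nu=2\nu-\delta_J$. Exchanging the letters $p$ and $q$ gives the other half of (c). For $g\in J^*\setminus J$, adding $z_g,y_g,y'_g$ to $\Gamma$ in this order raises $f$ by $3t$. So $\delta_J\le\delta_{J\cup\{g\}}$, which proves (d).
\end{proof}

Suppose that $g_0\ge1$. Then $X$ and a core in gadget $g_0$ determine more than $10tg_0$ heavy messages. At most $2tg_0$ of them belong to gadgets $1,\dots,g_0$. So $J^*\ne\emptyset$, and for $J=J^*$ we have
\[
f(\Gamma)-f(\Lambda)=I(X;YY'\mid\overline\Gamma)\ge8tg_0.
\]
If $g_0=0$, these conclusions are trivial. Write $\delta=\delta_{J^*}$. From $f\le\ell$ we get $\delta\le\Delta+3tg_0$. Lemma~\ref{lem:rank}(b) then gives $8tg_0\le2\delta\le2\Delta+6tg_0$. Therefore
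\begin{equation}
tg_0\le\Delta,\qquad 0\le\delta\le4\Delta.
\label{eq:delta}
\end{equation}
In particular $\Delta\ge0$, which proves $\ell^{\cen}=3tG$.

\subsection{Decentralized Converse}
Now let the code be decentralized. Call a user \emph{stray} if its set $E$ meets a selected light block. Under a uniformly random selection, each user is stray with probability at most $L/M$. So we can fix a selection for which the stray users have total length at most $\ell L/M\le1/4$.

Group the transmissions of the other users by type into $X_{\mathsf P}$, $X_{\mathsf Q}$, and one part $X_y$ for each heavy block $y$. Put $\pi(y_g)=p_gq_g$ and $\pi(y'_g)=p'_gq'_g$. Among the selected light blocks,
\begin{itemize}
\item $X_{\mathsf P}$ depends on no $q_g$ or $q'_g$,
\item $X_{\mathsf Q}$ depends on no $p_g$ or $p'_g$, and
\item $X_y$ depends only on $\pi(y)$.
\end{itemize}
Define
\[
\xi(y)=H\big(X_y\mid\overline{\pi(y)}\big),\qquad \xi_g=\xi(y_g)+\xi(y'_g).
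\]
The next lemma says that users with heavy targets must transmit. The one after it says that their transmissions are costly.

\begin{lem}
\label{lem:must}
For nonempty $J\subseteq J^*$,
\[
\sum_{g\in J}\xi_g\ge t|J|-3\delta-\tfrac14.
\]
\end{lem}
\begin{proof}
Given $\overline\Lambda$, the part $X_y$ is constant if $y$ belongs to a gadget outside $J$. Otherwise it has conditional entropy $\xi(y)$, because the messages are independent. Hence
\[
f(\Lambda)\le\tfrac14+H(X_{\mathsf P}\mid\overline\Lambda)+H(X_{\mathsf Q}\mid\overline\Lambda)+\sum_{g\in J}\xi_g.
\]
The part $X_{\mathsf P}$ is a function of $X$, and also of $(ZPP',\overline\Lambda)$. So
\[
H(X_{\mathsf P}\mid\overline\Lambda)\le I(X;ZPP'\mid\overline\Lambda)=f(\Lambda)-f(QQ').
\]
The same holds for $X_{\mathsf Q}$, with $PP'$ in place of $QQ'$. Thus
\[
\sum_{g\in J}\xi_g\ge f(PP')+f(QQ')-f(\Lambda)-\tfrac14.
\]
Now use $f(\Lambda)\le3\nu+\delta_J$ and Lemma~\ref{lem:rank}(c),(d).
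\end{proof}

\begin{lem}
\label{lem:cost}
We have $\xi_g\le8\delta$ for every $g\in J^*$, and
\[
\sum_{g\in J^*}\xi_g/g\le44\,t\delta.
\]
\end{lem}
\begin{proof}
Take $J=J^*$. In this proof every information measure is also conditioned on $\overline\Gamma$. Order the blocks of $YY'$ in any way, and let $B_y$ be the union of those that precede $y$. The block $y$ is determined by $X$, $\pi(y)$ and $\overline\Gamma$. By the chain rule and~\eqref{eq:ind},
\begin{align*}
I(X;\pi(y)\mid B_y)+t&=I(X;\pi(y)\,y\mid B_y)\\
&\le I(X;y\mid B_y)+I(X;\pi(y)\mid YY').
\end{align*}
Sum over the $2|J^*|$ blocks $y$. The first terms on the right add up to $I(X;YY')=f(\Gamma)-f(\Lambda)\le2\delta$. For the second terms, \eqref{eq:ind} and Lemma~\ref{lem:rank}(a) give
\begin{align*}
\sum_{g\in J^*}I(X;p_gq_g\mid YY')&\le I(X;PQ\mid YY')\\
&=f(\Lambda)-f(ZP'Q')\le\nu+\delta,
\end{align*}
and likewise for the $p'_gq'_g$. Hence $\sum_y I(X;\pi(y)\mid B_y)\le4\delta$.

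Let $\widetilde X_y$ be the part of $X_y$ sent by those users whose side information within $YY'$ is contained in $B_y$. It is a function of $X$, and also of $(\pi(y),B_y,\overline\Gamma)$. So $I(X;\pi(y)\mid B_y)\ge H(\widetilde X_y\mid B_y)$, and further conditioning gives
\begin{equation}
\sum_y H\big(\widetilde X_y\mid\overline{\pi(y)}\big)\le4\delta\quad\text{for every order.}
\label{eq:order}
\end{equation}
If $y$ is last in the order, then $\widetilde X_y=X_y$, because users of type $y$ know no message of $y$. So $\xi(y)\le4\delta$, which is the first claim.

Now choose the order uniformly at random, as in the proof of the Caro--Wei bound~\cite{AS}. A user of type $y$ in gadget $g$ knows messages from at most $10tg$ heavy blocks. They all precede $y$ with probability at least $1/(10tg+1)\ge1/(11tg)$. Shearer's inequality~\cite{CGFS} states that a random subfamily of random variables that contains each member with probability at least $\varepsilon$ has, in expectation, at least $\varepsilon$ times the joint entropy. The same is true for conditional entropies. Thus the term of $y$ in~\eqref{eq:order} has expectation at least $\xi(y)/(11tg)$, and the second claim follows.
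\end{proof}

It remains to combine the two lemmas. With $J=\{G\}$ they give $t-3\delta-\frac14\le8\delta$. By~\eqref{eq:delta},
\begin{equation}
t\le44\Delta+\tfrac14.
\label{eq:t}
\end{equation}
Next, by Lemma~\ref{lem:must}, every partial sum $\sum_{g=g_0+1}^{j}(\xi_g-t)$ is at least $-(3\delta+\frac14)$. The weights $1/g$ are decreasing and at most one. Summation by parts therefore gives $\sum_{g\in J^*}(\xi_g-t)/g\ge-(3\delta+\frac14)$. Together with Lemma~\ref{lem:cost} and $t\ge1$, this yields
\[
\ln G-g_0\le\sum_{g\in J^*}\frac1g\le47\delta+\tfrac14.
\]
By~\eqref{eq:delta}, $\ln G\le189\Delta+\frac14$. Adding~\eqref{eq:t} gives $t+\ln G\le233\Delta+\frac12$. Since $t+\ln G\ge1$, we conclude that $\Delta\ge(t+\ln G)/466$. This proves Theorem~\ref{thm:conv}.

\section{Conclusion}
\label{sec:end}
When every message is held by some user, decentralizing a linear PICOD$(t)$ code of length $\ell$ costs a vanishing fraction of its length as $\ell/t$ grows. With fixed demands, it can double the length. The additive cost for pliable users is nevertheless unbounded, even with nonlinear decentralized codes.

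We have not determined the exact order of this cost. For $t=1$ our bounds place it between $\log\ell$ and $\log^2\ell$. Theorem~\ref{thm:ach} does not cover nonlinear centralized codes, and Theorem~\ref{thm:conv} does not cover protocols in which users re-encode what they have heard. We also do not know whether the dependence on $m$ in the scalar bound~\eqref{eq:scalar} is necessary.

\begin{thebibliography}{99}
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{BK} Y. Birk and T. Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379.
\bibitem{BF} S. Brahma and C. Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.
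\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, 1986.
\bibitem{Hav} I. Haviv, ``Task-based solutions to embedded index coding,'' arXiv:1906.09794.
\bibitem{KHK} S. Kadakkottiri, N. Harish, N. S. Karat, D. P. Pattathil, and B. S. Rajan, ``Decentralized pliable index coding for federated learning in intelligent transportation systems,'' arXiv:2507.00643.
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta, ``Playing large games using simple strategies,'' in \emph{Proc. ACM Conf. Electronic Commerce}, 2003.
\bibitem{LTdec} T. Liu and D. Tuninetti, ``Decentralized pliable index coding,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1904.05272.
\bibitem{LTsec} T. Liu and D. Tuninetti, ``Optimal linear coding schemes for the secure decentralized pliable index coding problem,'' arXiv:2010.10494.
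\bibitem{LTtight} T. Liu and D. Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.
\bibitem{OVK} L. Ong, B. N. Vellambi, and J. Kliewer, ``Optimal-rate characterisation for pliable index coding using absent receivers,'' arXiv:1909.11847.
\bibitem{PBKS} A. Padmanabhan, D. A. Bindhu, N. S. Karat, and S. Sasi, ``Secure decentralized pliable index coding for target data size,'' arXiv:2602.03579.
\bibitem{PW} A. Porter and M. Wootters, ``Embedded index coding,'' arXiv:1904.02179.
\bibitem{SAR} S. Sasi, V. Aggarwal, and B. S. Rajan, ``An embedded index code construction using sub-packetization,'' arXiv:2009.11329.
\bibitem{SF} L. Song and C. Fragouli, ``A polynomial-time algorithm for pliable index coding,'' arXiv:1610.06845.
\end{thebibliography}

\end{document}
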